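# MULTIPLE SHRINKAGE ESTIMATORS WHICH DOMINATE THE MODEL SELECTION ORACLE

Claude

*Autonomous unpublished manuscript*

A normal mean vector with known covariance $I$ is to be estimated under squared error loss, and $K$ linear models are under consideration. Known methods of combining their least squares estimators come within a multiple of $\log K$ of the risk of the best one. This article determines, up to universal constants, when the remainder can be removed altogether, so that one estimator dominates all $K$ least squares estimators on the whole parameter space. The criterion is a Hardy inequality on each model, for a function which counts the competing models near a point. For every finite family of linear subspaces, the inequality with parameter $1/80$ is sufficient. With parameter $4$ it is necessary, even if each least squares estimator is to be matched only on its own model. For two models of equal dimension the deciding quantity, again up to constants, is the sum of the sines of the principal angles, the two largest being omitted. For mutually orthogonal models of dimension $d$, the largest possible $K$ is $(e/2)^{d/2+o(d)}$.

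**1. Introduction.** Suppose that we observe

$$Y\sim N_p(\theta,I) \tag{1.1}$$

and judge an estimator $\delta$ of $\theta$ by its risk $R(\theta,\delta)=E_\theta\|\delta(Y)-\theta\|^2$. Let $V_1,\dots,V_K$, $K\ge2$, be distinct nonzero linear subspaces of $R^p$, for instance the column spaces of competing regression models. Write $d_k$ for the dimension of $V_k$, $P_k$ for the orthogonal projection onto it, and $s_k(y)=\|y-P_ky\|^2$. The least squares estimator $P_kY$ has risk $d_k+s_k(\theta)$. An oracle who used $\theta$ to select the best model would therefore incur

$$R_{\rm or}(\theta)=\min_k\,[d_k+s_k(\theta)]. \tag{1.2}$$

George (1986) proposed combining estimators attached to the $V_k$ by means of data-dependent relevance weights. His components were minimax Stein estimators, and he argued from unbiased estimates of risk and from simulations that the combination nearly attains the smallest of their risks [see Bhagwat, Strawderman and George (2026) for proper Bayes versions]. For least squares components, Leung and Barron (2006) proved that exponential weights achieve

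$$R(\theta,\delta)\le R_{\rm or}(\theta)+4\log K\qquad\text{for all }\theta. \tag{1.3}$$

Such bounds have since been extended to affine estimators [Dalalyan and Salmon (2012), Dai, Rigollet, Xia and Zhang (2014), Bellec (2018), Peng (2026)]. The order $\log K$ cannot be improved for the worst families [see Foster and George (1994)], although for nested models it can be replaced by a constant [Bellec and Yang (2020)]. Exact domination is known against a different benchmark, namely a model selected from the data [see Chen, Klusowski and Tan (2023)].

In this paper we ask when model uncertainty costs nothing at all. Call the family $V_1,\dots,V_K$ *free* if some estimator satisfies

$$R(\theta,\delta)<R_{\rm or}(\theta)\qquad\text{for all }\theta\in R^p. \tag{1.4}$$

Such an estimator improves on least squares in the best model without being told which model that is, and whether or not any of the models is true. For nested models this is impossible, and the resulting tradeoff was studied by Bickel (1984). Otherwise there is some room. Each $P_kY$ is inadmissible when $d_k\ge3$, and the risk saved by shrinking within $V_k$ might be spent at the points where $V_k$ is hard to tell from its competitors. We show that, up to constants, this is exactly what decides the question.

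Let $f_{kl}=\operatorname{tr}(P_k-P_l)^2$, and for $t>0$ define

$$\Lambda_{k,t}(a)=\log\sum_{l=1}^K\exp\{-t[s_l(a)+f_{kl}]\},\qquad a\in V_k. \tag{1.5}$$

This is the logarithm of a smoothed count of the models which resemble $V_k$ and pass near $a$. It lies in $(0,\log K]$ and decreases in $t$. We say that *condition $C(t)$* holds if, for every $k$ and every smooth compactly supported function $u$ on $V_k$,

$$\int_{V_k}\Lambda_{k,t}\,u^2\le t\int_{V_k}\|\nabla u\|^2. \tag{1.6}$$

The condition involves only the geometry of the subspaces, and it becomes weaker as $t$ increases.

THEOREM 1. *For every $p$ and every family of $K\ge2$ distinct nonzero linear subspaces of $R^p$, each of the following statements implies the next.*

(i) *Condition $C(1/80)$ holds.*

(ii) *The family is free.*

(iii) *Some estimator is minimax on every model, that is, $R(\theta,\delta)\le d_k$ for all $k$ and all $\theta\in V_k$.*

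(iv) *Condition $C(4)$ holds.*

For example, consider two models of the same dimension, and let $\sigma$ be the sum of the sines of their principal angles after the two largest are dropped. The pair is free if $\sigma\ge160$, and it is not free if $\sigma$ is below an absolute positive constant. The two dropped angles correspond to the two dimensions lost in the Stein effect. Since the sines are summed rather than squared, a pair can be free even though $P_1-P_2$ is arbitrarily small in Frobenius norm.

We know of no earlier criterion for (1.4). The constants in Theorem 1 are not optimal, and the theorem does not decide families which satisfy $C(4)$ but not $C(1/80)$. The variance is assumed known throughout.

In Section 2 we construct the dominating estimator and prove that (i) implies (ii). That (ii) implies (iii) is immediate. In Section 3 an entropy argument shows that (iii) implies (iv). In Section 4 the criterion is expressed through principal angles and applied to group selection and to regressograms. In Section 5 the exact exponential threshold is found for orthogonal models.

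**2. Estimators which dominate the oracle.** We begin with some notation. For a probability vector $w$, let $H(w)=-\sum_l w_l\log w_l$. We use repeatedly Gibbs' inequality: for real $c_1,\dots,c_K$,

$$H(w)\le\sum_lw_lc_l+\log\sum_le^{-c_l}, \tag{2.1}$$

with equality when $w_l\propto e^{-c_l}$.

If $\delta$ is smooth, and $\delta$ and $\operatorname{div}\delta$ grow at most polynomially, then the identity of Stein (1981) gives

$$R(\theta,\delta)=E_\theta U\delta(Y),\qquad U\delta(y)=\|\delta(y)-y\|^2+2\operatorname{div}\delta(y)-p. \tag{2.2}$$

(No bound on the individual partial derivatives is needed, as one sees by cutting $\delta$ off outside a large ball.) For least squares, (2.2) is the $C_p$ statistic

$$U_k(y)=s_k(y)+2d_k-p.$$

A *shrinkage field* on a subspace $V$ is a smooth map $\xi:V\to V$ such that $\xi$ and $\operatorname{div}\xi$ grow at most polynomially. Its *gain* is

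$$G\xi=-\operatorname{div}\xi-\|\xi\|^2.$$

The gain is concave in $\xi$ and vanishes at $\xi=0$. If $\xi=\nabla\log m$, then $G\xi=-\nabla^2m/m$, which is nonnegative exactly when $m$ is superharmonic.

*2.1. Construction.* Given a shrinkage field $\xi_k$ on each $V_k$, define component estimators and relevance functions by

$$\delta_k(y)=P_ky+\tfrac1{20}\,\xi_k(P_ky),\qquad \rho_k(y)=\frac{e^{-U_k(y)/8}}{\sum_le^{-U_l(y)/8}}. \tag{2.3}$$

With $\bar P=\bar P(y)=\sum_k\rho_k(y)P_k$, our multiple shrinkage estimator is

$$\delta_*(y)=\sum_{k=1}^K\rho_k(y)\,\delta_k(y)-\tfrac1{10}\,(\bar P-\bar P^2)\,y. \tag{2.4}$$

The first term is an adaptive convex combination of shrinkage estimators, as in George (1986). The weights are those of Leung and Barron (2006) at twice the temperature. The second term shrinks in the directions on which the relevant models disagree. It produces the quantities $f_{kl}$ in (1.5), which are needed to match the converse.

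*2.2. Risk results.* The next lemma is a counterpart of formula (2.7) of George (1986). Here the conflict between the components lowers the risk estimate.

LEMMA 1. *For any shrinkage fields $\xi_1,\dots,\xi_K$ and every $y$,*

$$U\delta_*(y)\le\sum_k\rho_k\Big[U_k-\tfrac1{10}G\xi_k(P_ky)-\tfrac1{10}\sum_l\rho_l\big(\|P_ky-P_ly\|^2+f_{kl}\big)\Big]. \tag{2.5}$$

PROOF. Put $Q_k=P_k-\bar P$ and

$$M=\bar P-\bar P^2=\sum_k\rho_kQ_k^2=\tfrac12\sum_{k,l}\rho_k\rho_l(P_k-P_l)^2. \tag{2.6}$$

Let $v=y'My=\sum_k\rho_k\|Q_ky\|^2$. Since $\nabla U_k=2(y-P_ky)$,

$$\nabla\rho_k=\tfrac14\rho_kQ_ky. \tag{2.7}$$

Write $\gamma_k=\xi_k(P_ky)/20$, $\bar\gamma=\sum_k\rho_k\gamma_k$, $\Gamma=\sum_k\rho_k\|\gamma_k\|^2$ and $\zeta=-My/10$. Then $\delta_*=\bar Py+\zeta+\bar\gamma$, and $U\delta_*=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\|\bar Py-y\|^2+2\operatorname{div}(\bar Py)-p, & T_2&=2(\bar Py-y)'\zeta+2\operatorname{div}\zeta,\\
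T_3&=2(\bar Py-y)'\bar\gamma+2\operatorname{div}\bar\gamma, & T_4&=\|\zeta+\bar\gamma\|^2.
\end{aligned}$$

We have $\|\bar Py-y\|^2=\sum_k\rho_ks_k-v$. By (2.7), $\operatorname{div}(\bar Py)=\sum_k\rho_kd_k+v/4$. Hence

$$T_1=\sum_k\rho_kU_k-\tfrac12v.$$

For $T_2$, let $v_1=y'M(I-\bar P)y$. The matrices $M$ and $\bar P$ commute and $0\le\bar P\le I$, so $0\le v_1\le v$. Moreover,

$$\partial_iM=(\partial_i\bar P)(I-\bar P)-\bar P\,\partial_i\bar P,\qquad \partial_i\bar P=\sum_k(\partial_i\rho_k)Q_k.$$

Together with (2.6) and (2.7), this gives

$$\operatorname{div}(My)=\operatorname{tr}M+\tfrac14\sum_k\rho_k(Q_ky)'\big[Q_k(I-\bar P)-\bar PQ_k\big]y\ \ge\ \operatorname{tr}M+\tfrac14(v_1-v).$$

Therefore

$$T_2\le\tfrac15v_1-\tfrac15\operatorname{tr}M+\tfrac1{20}(v-v_1)\le\tfrac15(v-\operatorname{tr}M).$$

For $T_3$, let $c=\sum_k\rho_k(Q_ky)'\gamma_k$, so that $|c|\le(v\Gamma)^{1/2}$. Since $\gamma_k\in V_k$ is orthogonal to $P_ky-y$, we have $(\bar Py-y)'\bar\gamma=-c$. Also $\operatorname{div}\bar\gamma=\sum_k\rho_k\operatorname{div}\gamma_k+c/4$. Thus

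$$T_3=2\sum_k\rho_k\operatorname{div}\gamma_k-\tfrac32c\le2\sum_k\rho_k\operatorname{div}\gamma_k+\tfrac3{32}v+6\Gamma.$$

Finally, $0\le M\le I/4$ gives $T_4\le2\|\zeta\|^2+2\Gamma\le v/200+2\Gamma$.

The coefficients of $v$ add up to $-\frac12+\frac15+\frac3{32}+\frac1{200}<-\frac15$. Consequently

$$U\delta_*\le\sum_k\rho_k\big[U_k+2\operatorname{div}\gamma_k+8\|\gamma_k\|^2\big]-\tfrac15(v+\operatorname{tr}M).$$

Now $2\operatorname{div}\gamma_k+8\|\gamma_k\|^2=\frac1{10}\operatorname{div}\xi_k+\frac1{50}\|\xi_k\|^2\le-\frac1{10}G\xi_k$, and (2.5) follows from (2.6). □

THEOREM 2. *Suppose that for some constant $\lambda$,*

$$G\xi_k\ge80\,(\Lambda_{k,1/80}-\lambda)\quad\text{on }V_k,\qquad k=1,\dots,K. \tag{2.8}$$

*Then for every $\theta\in R^p$,*

$$R(\theta,\delta_*)\le E_\theta\min_kU_k(Y)+8\lambda\le R_{\rm or}(\theta)+8\lambda. \tag{2.9}$$

PROOF. By the case of equality in (2.1),

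$$\sum_k\rho_kU_k=8H(\rho)-8\log\sum_ke^{-U_k/8}\le\min_kU_k+8H(\rho). \tag{2.10}$$

Fix $k$ and apply (2.1) with $c_l=[s_l(P_ky)+f_{kl}]/80$. Because $s_l(P_ky)\le\|P_ky-P_ly\|^2$,

$$8H(\rho)\le8\Lambda_{k,1/80}(P_ky)+\tfrac1{10}\sum_l\rho_l\big(\|P_ky-P_ly\|^2+f_{kl}\big).$$

Average this over $k$ with weights $\rho_k$, and combine it with (2.5), (2.8) and (2.10). The result is $U\delta_*\le\min_kU_k+8\lambda$. Both $\delta_*$ and its divergence grow at most polynomially, so (2.2) applies. □

Step (2.10) is due to Leung and Barron, who obtain (1.3) from $H(\rho)\le\log K$. Local replacements for $\log K$ have been studied for fixed dictionaries by Mourtada, Vaškevičius and Zhivotovskiy (2023). In Theorem 2 the local complexity is, in addition, cancelled by shrinkage within each model.

*2.3. Existence of the shrinkage fields.* Fields satisfying (2.8) are supplied by a classical duality, whose role in normal mean estimation goes back to Brown (1971).

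LEMMA 2. *Let $Q$ be a smooth bounded function on a nonzero subspace $V$. There is a shrinkage field with $G\xi\ge Q$ if and only if $\int Qu^2\le\int\|\nabla u\|^2$ for all smooth compactly supported $u$. In that case one may take $\xi=\nabla\log m$, where $m>0$ and $\nabla^2m=-Qm$.*

PROOF. For any shrinkage field, integration by parts gives

$$\int(G\xi)u^2=\int\big(2u\,\xi'\nabla u-\|\xi\|^2u^2\big)\le\int\|\nabla u\|^2.$$

Conversely, the stated inequality implies that $\nabla^2m+Qm=0$ has a smooth positive solution on $V$ [Fischer-Colbrie and Schoen (1980), Theorem 1]. Since $Q$ is bounded, the interior gradient estimate and Harnack's inequality [Gilbarg and Trudinger (1983), Theorems 3.9 and 8.20] give

$$\|\nabla m(a)\|\le C\sup_{\|x-a\|\le1}m(x)\le C'm(a),$$

with constants independent of $a$. Thus $\xi=\nabla\log m$ and $\operatorname{div}\xi=-Q-\|\xi\|^2$ are bounded, and $G\xi=Q$. □

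PROOF THAT (i) IMPLIES (ii). Under $C(1/80)$, Lemma 2 gives superharmonic functions $m_k$ for which $\xi_k=\nabla\log m_k$ satisfies (2.8) with $\lambda=0$. It remains to show that the second inequality in (2.9) is strict.

No model is contained in another. Indeed, if $V_l\subset V_k$ with $l\ne k$, then $\Lambda_{l,t}$ is bounded below by a positive constant on $V_l$, and (1.6) fails for $u(\varepsilon a)$ as $\varepsilon\to0$. Given $k$, take any $l\ne k$ and any $y\in V_l\setminus V_k$. Then $U_l<U_k$ in a neighborhood of a large multiple of $y$. Hence $E_\theta\min_lU_l<E_\theta U_k$ for every $k$ and $\theta$. □

Lemma 2 and Theorem 2 also give a bound for families which are not free.

COROLLARY 1. *For any family, some estimator has risk at most $R_{\rm or}(\theta)+8\lambda_*$ for all $\theta$, where*

$$\lambda_*=\max_k\ \sup_{\int u^2=1}\ \int_{V_k}\Big(\Lambda_{k,1/80}\,u^2-\tfrac1{80}\|\nabla u\|^2\Big)\ \le\ \max_k\,\log\sum_le^{-f_{kl}/80}.$$

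The remainder is never more than twice that in (1.3). For a nested chain, $f_{kl}=|d_k-d_l|$ and so $\lambda_*\le\log161$. This recovers, for projections, the bounded remainder of Bellec and Yang (2020).

**3. The converse.** If a random vector $T$ has finite second moment and a density $g$ on a subspace of dimension $n$, let

$$h(T)=-\int g\log g-\tfrac n2\log(2\pi e),\qquad \mathcal I(T)=4\int\|\nabla\sqrt g\,\|^2.$$

Thus $h$ is differential entropy, normalized to vanish for a standard normal vector (and for $n=0$), and $\mathcal I$ is Fisher information. We write $\mathrm{MI}$ for mutual information. The following known facts will be used. In each, $Z$ is an independent standard normal vector on the space in question.

(a) Entropy is subadditive over orthogonal components and does not decrease when an independent vector is added. Also $h(T)\le\frac12(E\|T\|^2-n)$.

(b) $\mathcal I(T+Z)\le\mathcal I(T)$ and, by de Bruijn's identity, $h(T+Z)\le h(T)+\frac12\mathcal I(T)$ [Stam (1959), Barron (1986)].

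(c) If $T$ and $T'$ take values in the same subspace and have finite entropies, and $T$ has a Lipschitz density, then
$$h(T')\le h(T)+\big(\mathcal I(T)\,E\|T'-T\|^2\big)^{1/2}.$$
This is the HWI inequality of Otto and Villani (2000) for Lebesgue measure [see Villani (2009), Corollary 20.13].

(d) If $E\|\Theta\|^2<\infty$ and $Y_r=\sqrt r\,\Theta+Z$, then
$$\frac{d}{dr}\mathrm{MI}(\Theta;Y_r)=\tfrac12E\|\Theta-E(\Theta\mid Y_r)\|^2$$
[Guo, Shamai and Verdú (2005)].

*3.1. An entropy inequality.* Linear subspaces are invariant under scaling, so an estimator satisfying (iii) controls the Bayes risk at every signal-to-noise ratio. We integrate over this ratio, in the spirit of Barron and Hengartner (1998) and Wu and Verdú (2011). The logarithmic terms cancel, and the constant term contains the entropy of the model index.

LEMMA 3. *Assume* (iii). *Let $J$ be a random index and $\Theta$ a random vector with $E\|\Theta\|^2<\infty$. Suppose that, given $J=l$, $\Theta$ has a density on $V_l$ with finite entropy. If $Z\sim N_p(0,I)$ is independent of $(J,\Theta)$, then*

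$$H(J)+h(\Theta\mid J)\le h(\Theta+Z). \tag{3.1}$$

PROOF. Since $\sqrt r\,\Theta\in V_J$, the estimator $\delta(Y_r)/\sqrt r$ of $\Theta$ has mean squared error at most $Ed_J/r$. By (d), for $r\ge1$,

$$\mathrm{MI}(\Theta;Y_r)\le\mathrm{MI}(\Theta;Y_1)+\tfrac12Ed_J\log r=h(\Theta+Z)+\tfrac12Ed_J\log r.$$

On the other hand, $\mathrm{MI}(\Theta;Y_r)=\mathrm{MI}(J;Y_r)+\mathrm{MI}(\Theta;Y_r\mid J)$, and by (a),

$$\mathrm{MI}(\Theta;Y_r\mid J)=h(\sqrt r\,\Theta+P_JZ\mid J)\ge h(\Theta\mid J)+\tfrac12Ed_J\log r.$$

Hence $\mathrm{MI}(J;Y_r)+h(\Theta\mid J)\le h(\Theta+Z)$.

As $r\to\infty$, $(J,Y_r/\sqrt r)$ converges to $(J,\Theta)$. Lower semicontinuity of mutual information gives $\liminf\mathrm{MI}(J;Y_r)\ge\mathrm{MI}(J;\Theta)$. The intersection of two distinct subspaces is a null set in at least one of them, so the conditional laws of $\Theta$ given $J$ are mutually singular. Thus $\mathrm{MI}(J;\Theta)=H(J)$. □

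*3.2. Necessity of the Hardy inequality.* We apply Lemma 3 to a prior which draws a point of $V_k$ and then moves it into a randomly chosen nearby model. Since $\Lambda_{k,4}\le\Lambda_{k,1}$, the following result completes the proof of Theorem 1.

THEOREM 3. *If* (iii) *holds, then for every $k$ and every smooth compactly supported $u$ on $V_k$,*

$$\int\Lambda_{k,1}u^2\le4\int\|\nabla u\|^2. \tag{3.2}$$

PROOF. Normalize so that $\int u^2=1$, and let $X$ have density $u^2$ on $V_k$. We must show that $E\Lambda_{k,1}(X)\le\mathcal I(X)$. Draw $J$ according to

$$P(J=l\mid X)=\exp\{-s_l(X)-f_{kl}-\Lambda_{k,1}(X)\}.$$

With $S=Es_J(X)$ and $F=Ef_{kJ}$, we then have

$$H(J\mid X)=E\Lambda_{k,1}(X)+S+F. \tag{3.3}$$

Let $Z'$ be standard normal on $V_k^\perp$ and independent of $(X,J)$. Put

$$W=X+Z',\qquad\Theta=P_JW,\qquad Y=\Theta+Z.$$

We first bound the left side of (3.1) from below. Given $J=l$, the vector $W$ has a density on $R^p$ with finite entropy $h(X\mid J=l)$. Also

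$$E\big[\|(I-P_l)W\|^2\mid J=l\big]\le E[s_l(X)\mid J=l]+p-d_l.$$

Decomposing $W$ along $V_l$ and $V_l^\perp$ and using (a), we obtain

$$h(X\mid J)\le h(\Theta\mid J)+\tfrac12S.$$

In particular, the conditional entropies of $\Theta$ are finite and Lemma 3 applies. Since $H(J)+h(X\mid J)=h(X)+H(J\mid X)$, (3.3) gives

$$H(J)+h(\Theta\mid J)\ge h(X)+E\Lambda_{k,1}(X)+\tfrac12S+F. \tag{3.4}$$

Next we bound the right side of (3.1) from above. Let $\Delta=\Theta-X=(P_J-P_k)W$. Then

$$E\|\Delta\|^2=S+E\operatorname{tr}\big[(P_J-P_k)^2(I-P_k)\big]\le S+F.$$

Because $(I-P_k)Y=(I-P_k)(\Delta+Z)$, fact (a) gives

$$h\big((I-P_k)Y\big)\le\tfrac12E\|(I-P_k)\Delta\|^2.$$

Because $P_kY=(X+P_kZ)+P_k\Delta$, facts (c) and (b) give

$$h(P_kY)\le h(X)+\tfrac12\mathcal I(X)+\big(\mathcal I(X)\,E\|P_k\Delta\|^2\big)^{1/2}\le h(X)+\mathcal I(X)+\tfrac12E\|P_k\Delta\|^2.$$

Adding these bounds,

$$h(Y)\le h(X)+\mathcal I(X)+\tfrac12(S+F). \tag{3.5}$$

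By (3.1), (3.4) and (3.5), $E\Lambda_{k,1}(X)\le\mathcal I(X)-F/2\le\mathcal I(X)$. □

Since $\Lambda_{k,1}$ is bounded, (3.2) extends by approximation to all $u$ for which $u$ and $\nabla u$ are square integrable.

**4. Criteria in terms of principal angles.** Let $A_{kl}$ be the restriction of $P_k(I-P_l)P_k$ to $V_k$. Then

$$s_l(a)=a'A_{kl}a\quad(a\in V_k),\qquad f_{kl}=2\operatorname{tr}A_{kl}+d_l-d_k.$$

Let $1\ge\alpha_1\ge\dots\ge\alpha_{d_k}\ge0$ be the eigenvalues of $A_{kl}^{1/2}$. When $d_k\le d_l$, they are the sines of the principal angles between the two models. Define

$$\sigma_{kl}=\sum_{i\ge3}\alpha_i. \tag{4.1}$$

*4.1. A sufficient condition and an estimator in closed form.* Suppose that $\sigma_{kl}>0$. Let $B_{kl}$ be obtained from $A_{kl}^{1/2}$ by lowering $\alpha_1$ and $\alpha_2$ to $\alpha_3$, and put $z_{kl}(a)=\|B_{kl}a\|^2$. Then $z_{kl}\le s_l$ on $V_k$, and $\operatorname{tr}B_{kl}-2\|B_{kl}\|_{\rm op}=\sigma_{kl}$. For $c>0$ consider the field

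$$\eta^c_{kl}(a)=-\frac{\sigma_{kl}}2\,\frac{B_{kl}a}{c+z_{kl}(a)},$$

which is of a kind used by Bock (1975) and Stein (1981). Dropping subscripts,

$$-\operatorname{div}\eta^c=\frac\sigma2\Big[\frac{\operatorname{tr}B}{c+z}-\frac{2a'B^3a}{(c+z)^2}\Big]\ge\frac{\sigma^2}{2(c+z)},\qquad\|\eta^c\|^2\le\frac{\sigma^2}{4(c+z)}.$$

Therefore

$$G\eta^c\ge\frac{\sigma^2}{4(c+z)}\ge\frac{\sigma^2}{4c}\,e^{-z/c}. \tag{4.2}$$

THEOREM 4. *The family satisfies $C(1/80)$, and hence is free, if*

$$\sum_{l\ne k}e^{-\sigma_{kl}/200}\le\tfrac14,\qquad k=1,\dots,K. \tag{4.3}$$

*In this case* (1.4) *is achieved by the estimator* (2.4) *with*

$$\xi_k(a)=-\tfrac25\sum_{l=1}^K\omega_{kl}(a)B_{kl}a+\sum_{l\ne k}e^{-\sigma_{kl}/200}\,\eta_{kl}^{160}(a), \tag{4.4}$$

*where $B_{kk}=0$ and the $\omega_{kl}(a)\propto e^{-z_{kl}(a)/80}$ sum to one over $l$.*

PROOF. Fix $k$ and drop it from the subscripts. Write $\bar\sigma=\sum_l\omega_l\sigma_l$, $\bar z=\sum_l\omega_lz_l$ and $w_l=e^{-\sigma_l/200}$. Since $z_l\le s_l$,

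$$\Lambda_{k,1/80}\le\log\sum_le^{-z_l/80}=H(\omega)-\bar z/80.$$

Apply (2.1) with $c_l=\sigma_l/200+z_l/160$, and use $c_k=0$ and $\log(1+x)\le x$. This gives

$$80\Lambda_{k,1/80}\le\tfrac25\bar\sigma-\tfrac12\bar z+80\sum_{l\ne k}w_le^{-z_l/160}. \tag{4.5}$$

Let $\xi^0=-\frac45\sum_l\omega_lB_la$. We have

$$\nabla\omega_l=-\tfrac1{40}\,\omega_l\Big(B_l^2a-\sum_j\omega_jB_j^2a\Big).$$

As $\|B_l^2a\|\le\|B_la\|$, the Cauchy–Schwarz inequality yields $\sum_l(\nabla\omega_l)'B_la\ge-\bar z/40$. Also $\operatorname{tr}B_l\ge\sigma_l$ and $\|\xi^0\|^2\le\frac{16}{25}\bar z$. Hence

$$G\xi^0\ge\tfrac45\bar\sigma-\big(\tfrac1{50}+\tfrac{16}{25}\big)\bar z\ge\tfrac45\bar\sigma-\bar z.$$

By (4.3), $\sigma_l\ge200\log4>277$ for $l\ne k$. Thus (4.2) gives $G\eta_l^{160}\ge80e^{-z_l/160}$.

Now $\xi_k=\frac12\xi^0+\sum_{l\ne k}w_l\eta_l^{160}$, and the coefficients sum to less than one. By concavity of $G$, the gain $G\xi_k$ is at least the right side of (4.5). So (2.8) holds with $\lambda=0$, and $C(1/80)$ follows from Lemma 2. □

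*4.2. Necessary conditions.* These are obtained by inserting test functions into (3.2).

THEOREM 5. *There are universal constants $\sigma_0(q)>0$, $q=0,1,\dots$, such that every family satisfying* (iii) *has the following properties.*

(a) *For all $k\ne l$, $\sigma_{kl}\ge\sigma_0(|d_k-d_l|)$. In particular, $d_k-\dim(V_k\cap V_l)\ge3$.*

(b) *For every $k$ and every probability vector $w$,*

$$H(w)\le2\operatorname{tr}\Big[\Big(\sum_lw_lA_{kl}\Big)^{1/2}\Big]+\sum_lw_lf_{kl}. \tag{4.6}$$

PROOF. (a) Let $q=|d_k-d_l|$. We may suppose that $\sigma_{kl}\le1$, so that $f_{kl}\le6+q$. In an eigenbasis of $A_{kl}$ write $a=(a^{(1)},a^{(2)})$, where $a^{(1)}$ consists of the first $\min(2,d_k)$ coordinates.

Take $u=u_1(a^{(1)})u_2(a^{(2)})$, where $u_2^2$ is the centered normal density with independent coordinates of variances $1/(\alpha_i+\varepsilon)$, $i\ge3$. For $\|a^{(1)}\|\le1$, the mean of $s_l(a)$ under $u_2^2$ is at most $1+\sigma_{kl}\le2$. The function $x\mapsto\log(1+e^{-x})$ is convex and decreasing, so the mean of $\Lambda_{k,1}$ is at least $c_q=\log(1+e^{-8-q})$. Letting $\varepsilon\to0$ in (3.2), we obtain

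$$c_q\int_{\|a^{(1)}\|\le1}u_1^2\le4\int\|\nabla u_1\|^2+\sigma_{kl}\int u_1^2.$$

In one or two dimensions there are smooth compactly supported functions equal to one on the unit ball with $\int\|\nabla u_1\|^2$ arbitrarily small. In each of these dimensions, fix one for which the first term on the right is at most half the left side. This gives a positive lower bound for $\sigma_{kl}$ depending only on $q$. The last assertion follows because $A_{kl}$ has rank $d_k-\dim(V_k\cap V_l)$.

(b) Put $\bar A=\sum_lw_lA_{kl}$. By (2.1),

$$\Lambda_{k,1}(a)\ge H(w)-a'\bar Aa-\sum_lw_lf_{kl}.$$

Let $u^2$ be the centered normal density on $V_k$ with covariance $(\bar A+\varepsilon I)^{-1/2}$. Then $4\int\|\nabla u\|^2=\operatorname{tr}[(\bar A+\varepsilon I)^{1/2}]$ and $\int(a'\bar Aa)u^2\le\operatorname{tr}[\bar A^{1/2}]$. Apply (3.2) and let $\varepsilon\to0$. □

COROLLARY 2. *Suppose that all the models have dimension $d$.*

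(a) *If $K=2$, the family is free when $\sigma_{12}\ge160$, and is not free when $\sigma_{12}<\sigma_0(0)$.*

(b) *If the sines of all principal angles between all pairs of models lie in $[\alpha/2,\alpha]$, where $0<\alpha\le1$, the family is free when $\log(4K)\le(d-2)\alpha/400$, and is not free when $\log K>4d\alpha$.*

PROOF. In (a), $\sigma_{12}=\sigma_{21}$ and $\Lambda_{k,1/80}\le e^{-z_{kl}/80}$ for $l\ne k$. By (4.2), $\xi_k=\eta^{80}_{kl}$ satisfies (2.8) with $\lambda=0$ when $\sigma_{12}\ge160$. The negative statement is Theorem 5(a).

In (b), $\sigma_{kl}\ge(d-2)\alpha/2$, so the positive statement follows from Theorem 4. For the negative one, take $w$ uniform in (4.6) and use $A_{kl}\le\alpha^2I$ and $f_{kl}\le2d\alpha^2$. □

EXAMPLE 1. *Selecting $s$ groups of variables out of $N$.* Let $R^p$ be the orthogonal sum of $N$ blocks of dimension $b$. Consider all $\binom Ns$ models made up of exactly $s$ blocks, where $1\le s<N$. This family is free if

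$$b\ge\max\{162,\ 40\log(N-s)\}, \tag{4.7}$$

and it is not free if $b\le2$ or $b<\frac14\log(N-s+1)$.

To see this, let $a_1,\dots,a_s$ be the blocks of $a\in V_k$. A given set of $j$ blocks can be exchanged in at most $(N-s)^j$ ways, and each exchange has $f_{kl}=2bj$. Under (4.7), therefore,

$$\Lambda_{k,1/80}(a)\le\sum_{i=1}^s\log\Big(1+(N-s)e^{-(\|a_i\|^2+2b)/80}\Big)\le\sum_{i=1}^se^{-\|a_i\|^2/80}.$$

Let $\xi_k$ have components $-\frac12(b-2)a_i/(80+\|a_i\|^2)$. Gains from orthogonal blocks add, so (4.2) with $B=I$ and $\sigma=b-2$ gives (2.8) with $\lambda=0$.

Conversely, Theorem 5(a) requires $b\ge3$. Taking $w$ in (4.6) uniform on the $N-s+1$ models which contain $s-1$ given blocks of $V_k$ requires $\log(N-s+1)\le4b$.

When $s=N-1$, a fixed block size suffices for every $N$. Thus (4.3) is not necessary, whatever constants are used in it, and the Hardy inequality is needed to describe general families.

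EXAMPLE 2. *Choosing the origin of a regressogram.* Let $p=db$ design points be equally spaced on a circle, with $d,b\ge2$. There are $K=b$ ways to divide them into $d$ bins of $b$ consecutive points. Let $V_1,\dots,V_b$ be the corresponding spaces of step functions.

Suppose that two origins are $j\le b/2$ steps apart modulo $b$, and put $x=j/b$. The matrix of inner products between the two sets of normalized bin indicators is $(1-x)I+x\Pi$, where $\Pi$ is a cyclic shift. Hence the sines of the principal angles are

$$2\sqrt{x(1-x)}\,\sin(\pi i/d),\qquad i=0,\dots,d-1.$$

Since $\sum_i\sin(\pi i/d)=\cot(\pi/2d)\ge2+d/2$ for $d\ge16$, we have $\sigma_{kl}\ge d\sqrt{j/(2b)}$ for such $d$. With $\kappa=d/(200\sqrt{2b})$, the sum in (4.3) is then at most

$$2\sum_{j\ge1}e^{-\kappa\sqrt j}\le4/\kappa^2.$$

The family is therefore free if $d\ge1200\sqrt b$. For adjacent origins $\sigma_{kl}\le2d/\sqrt b$, so it is not free if $d<\frac12\sigma_0(0)\sqrt b$.

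The number of bins at which the choice of origin becomes free is thus of exact order $p^{1/3}$. At this order, adjacent models have $f_{kl}\le4d/b\to0$.

**5. The exact threshold for orthogonal models.** For mutually orthogonal models of dimension $d$, Corollary 2(b) locates the threshold at $\log K$ of order $d$. The constant can be found by a direct argument, which uses a modification of the block James–Stein rule of Cai (1999). Let

$$c_*=\tfrac12(1-\log2)\approx0.153.$$

THEOREM 6. *For each $\varepsilon>0$ there is a $d_0$ such that the following holds for mutually orthogonal subspaces $V_1,\dots,V_K$ of common dimension $d\ge d_0$. If $\log K\le(c_*-\varepsilon)d$, the family is free. If $\log K\ge(c_*+\varepsilon)d$, then* (iii) *fails.*

PROOF. Let $\psi(x)=\frac12(x-1-\log x)$, so that $\psi(2)=c_*$. For fixed $x>1$, Cramér's theorem and Chernoff's bound give

$$P(\chi_d^2>xd)=e^{-d\psi(x)+o(d)},\qquad E(\chi_d^2-xd)_+\le C_xe^{-d\psi(x)}. \tag{5.1}$$

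In this proof $Y_k=P_kY$, $\theta_k=P_k\theta$ and $Z_k=Y_k-\theta_k$.

Suppose first that $\log K\le(c_*-\varepsilon)d$. Choose $x\in(1,2)$ with $\psi(x)\ge c_*-\varepsilon/2$. Put $b=xd$ and $g(y)=(1-b/\|y\|^2)_+\,y$. Expanding the square shows that

$$\|g(Y_k)-\theta_k\|^2-\|\theta_k\|^2=\big(1-b/\|Y_k\|^2\big)_+\big(\|Z_k\|^2-\|\theta_k\|^2-b\big). \tag{5.2}$$

For large $d$ we have $b<2d-4$. The James–Stein risk formula, Jensen's inequality and the improvement from taking positive parts [see Lehmann and Casella (1998), Section 5.5] then give

$$E\|g(Y_k)-\theta_k\|^2\le d-\frac{b(2d-4-b)}{d+\|\theta_k\|^2}. \tag{5.3}$$

Let $N=\max_k\|Y_k\|$. Discard block $k$ if $N>d$ and $\|Y_k\|<N/2$, and let $\delta$ be the sum of $g(Y_k)$ over the remaining blocks. Label the blocks so that $r=\|\theta_1\|$ is the largest of the $\|\theta_k\|$. Then $R_{\rm or}(\theta)=d+\|\theta\|^2-r^2$.

Put $L=\max(d,r)$, and let $A$ be the event that $\max_k\|Z_k\|\le L/10$. Since $\log K\le d$, for large $d$ we have

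$$P(A^c)\le Ke^{-(L/10-\sqrt d)^2/2}\le e^{-L^2/400}.$$

On $A$, block 1 is not discarded. Indeed, $N>d$ forces $L/10\le r/9$, and then $\|Y_1\|\ge8r/9$ while $N\le10r/9$.

For $k\ge2$, (5.2) shows that the loss in block $k$ exceeds $\|\theta_k\|^2$ by at most $(\|Z_k\|^2-b)_+$. If $r>2d$ and $A$ occurs, there is no excess at all. In that case $N\ge0.9r>d$, so a block which is kept has $\|Y_k\|\ge0.45r$ and hence $\|\theta_k\|\ge0.35r>\|Z_k\|$.

Combining these observations with (5.1), (5.3) and the Cauchy–Schwarz inequality,

$$R(\theta,\delta)-R_{\rm or}(\theta)\le-\frac{b(2d-4-b)}{d+r^2}+C_xe^{-\varepsilon d/2}\,1\{r\le2d\}+r^2P(A^c)+K(d+2)P(A^c)^{1/2}.$$

For large $d$, the first term is at most $-cd^2/L^2$, where $c>0$ depends only on $x$. The last two terms total at most $e^{-L^2/1000}$. The right side is therefore negative for all $\theta$ once $d$ is large.

Suppose now that $\log K\ge(c_*+\varepsilon)d$. Choose $\tau>0$ with $\psi(2+2\tau)<c_*+\varepsilon$. Let $J$ be uniform on $\{1,\dots,K\}$ and, given $J$, let $\Theta\sim N_p(0,(1+\tau)P_J)$. The posterior probabilities $\pi_k$ of the models are proportional to a common increasing function of $\|Y_k\|^2$. The posterior mean is $\beta\sum_k\pi_kY_k$, where $\beta=(1+\tau)/(2+\tau)$. Hence the Bayes risk equals

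$$(1+\tau)d-\beta^2E\sum_k\pi_k^2\|Y_k\|^2=(1+\tau)d-\beta^2E\big[\pi_J\|Y_J\|^2\big].$$

As $d\to\infty$, $\|Y_J\|^2\le(2+2\tau)d$ with probability tending to one. The number of other blocks with $\|Y_k\|^2>(2+2\tau)d$ is binomial, and by (5.1) its mean tends to infinity. Thus $\pi_J\to0$ in probability, uniformly over the stated range of $K$. By the Cauchy–Schwarz inequality, the Bayes risk is $(1+\tau)d-o(d)$. This exceeds $d$ for large $d$, which rules out (iii). □
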